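\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Round Complexity of Multitask Representation Learning\\ in Linear MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharing a $d$-dimensional representation among many tasks is meant to make the number of samples per task independent of the ambient dimension $D$. In regression one round achieves this: draw a few samples from every task, pool them, and fit. This paper shows that in reinforcement learning (RL) the process is inherently sequential, even with a generative model. For linear Markov Decision Processes (MDPs) of horizon $H$, \emph{exactly $H$ rounds} of pooling are necessary and sufficient. With $H$ rounds, polynomially many source tasks and $\tilde O(d^2H^5/\epsilon^2)$ samples per task yield an $\epsilon$-optimal policy for a new task, with no diversity assumption. With $H-1$ rounds, every algorithm needs either nearly $D/\poly(H)$ samples per task or $\exp(\Omega(d/H^2))$ samples in total. This holds even if sampling inside each task is fully adaptive and computation and communication are unlimited. With a bounded number of actions the hierarchy collapses, but not completely: two rounds suffice for every horizon, and one round fails already with two actions. The round complexity is therefore $1$ for regression, $2$ for RL with few actions, and $H$ for RL in general.
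\end{abstract}

\section{Introduction}
The standard recipe for representation learning has three steps. Data is gathered from many source tasks, a common feature map is fitted to the pooled data, and a linear predictor is trained on that map for a new task. The recipe matters most when every task has too little data to be solved alone. For linear regression it works in this regime, since two samples from each of polynomially many tasks reveal the shared subspace \cite{kong,tripuraneni}.

Lu, Huang and Du \cite{lu} analyzed this recipe for linear MDPs with a generative model. They showed that the cost of the new task is governed by a coverage constant $\kappa$, the Least-Activated-Feature-Abundance (LAFA), and argued that the new task should be sampled according to the learned representation. Their source tasks are sampled from a fixed distribution, and their theorem for linear representations asks for $N\gg D^2d^2$ samples from each of them. Every source task is thus solvable in isolation.

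There is a reason to suspect that a dependence on $D$ is more than an artifact. The regression labels at level $h$ are values estimated at level $h+1$. To estimate them cheaply, a \emph{source} task also needs a small $\kappa$, and hence a representation that has yet to be learned. This leads to our question.
\begin{center}
\textbf{How many times must tasks pool their data before RL needs few samples from \emph{every} task?}
\end{center}

\subsection{Our Contributions}
We determine this number exactly for linear MDPs with a shared linear representation and a generative model.
\begin{itemize}
\item \textbf{Fewer than $H$ rounds fail} (Theorem 1). Unless the total sample size is exponential in $d/H^2$, the cost per task stays nearly linear in $D$, up to a factor $\poly(H)$. In particular, the three-step recipe cannot remove the dependence on $D$ even for $H=2$, whatever estimator it uses.
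\item \textbf{$H$ rounds succeed} (Theorem 3). The cost per task is then completely independent of $D$, and we assume neither task diversity nor conditioning of the features. Either alternative left open by the lower bound makes a single round sufficient. These results extend to nonlinear representations (Theorem 4).
\item \textbf{With few actions the answer is two} (Theorems 2 and 3). Two rounds suffice for any horizon, at a per-task cost linear in the number of actions. One round is insufficient with two actions.
\end{itemize}

\section{Related Work}
In supervised learning, guarantees for a shared linear representation use data collected in advance \cite{du,tripuraneni}. Kong et al.\ \cite{kong} estimate the subspace from products of independent observations of one task, and we use a kernel form of their estimator. Aliakbarpour et al.\ \cite{aliakbarpour} study classification with very few samples per task.

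In sequential decision making, the closest work is \cite{lu}. Hu et al.\ \cite{hu} and Lu et al.\ \cite{lu2} prove multitask regret bounds for algorithms that pool data after every episode. The per-task term in \cite{hu} still grows with the ambient dimension. Linear bandits are treated in \cite{yang,duong}. Transfer in low-rank MDPs under span and reachability conditions is treated in \cite{cheng,agarwal}, and \cite{agarwal} also separates generative from online access to the sources. We know of no earlier lower bound on the number of rounds needed to learn a shared representation in RL.

Round lower bounds are known for a single MDP. Huang et al.\ \cite{huang} show that online exploration of a linear MDP takes $\tilde\Omega(H)$ deployments. Barnea, Levy and Mansour \cite{barnea} show that cooperative exploration in $R$ phases needs a number of agents exponential in $H/R$. Both bounds come from the difficulty of \emph{reaching} deep states. A generative model removes that difficulty, and a linear MDP with known features is then solved by one nonadaptive batch. Our obstruction comes from the unknown representation, propagates backward from the last level, and is exponential already between $H-1$ and $H$ rounds. Johnson et al.\ \cite{johnson} prove an $\Omega(\log\log d)$ batch bound for discounted problems in which only the $Q$-functions are linear. Salgia and Chi \cite{salgia} bound the communication of a class of federated $Q$-learning algorithms.

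Our proofs borrow several devices. The lower bounds use nearly orthogonal features \cite{dukakade,weisz}, the planted coordinate of Shamir's hide-and-seek problem \cite{shamir}, combination locks with rich observations \cite{misra}, and the product argument of Nisan, Rudich and Saks \cite{nrs}. Revealing one secret per round is the pattern of pointer chasing \cite{nw}. The upper bounds use optimal design as in \cite{lattimore}, and the entrywise treatment of a covariance matrix from \cite{huang}.

\section{Problem Setup}
\subsection{Notations}
Write $[k]=\{1,\dots,k\}$. The letters $c,C,C_0$ denote positive universal constants, $a\lesssim b$ means $a\le Cb$, and $\tilde O$ hides logarithms of the displayed quantities. Total variation distance is denoted by $\TV$. For a function $f$ on a finite set, a distribution $\rho$ and a space of functions $U$, let $\|f\|_\rho^2=\E_{\rho}f^2$ and $\dist(f,U)=\min_{g\in U}\|f-g\|_\infty$. Nets are taken in $\|\cdot\|_\infty$ and are subsets of the set they cover. For a vector-valued map $\phi$, $\spn\phi$ is the span of its coordinate functions.

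A \emph{design} for $U$ is a distribution $\rho$ such that
\[
\|f\|_\infty^2\le \dim(U)\,\|f\|_\rho^2\qquad\text{for all }f\in U .
\]
The Kiefer--Wolfowitz theorem \cite{kw} states that every linear space of functions on a finite set has a design.

\subsection{Linear MDP}
A task is an MDP with levels $h\in[H]$, finite state spaces $\cS_h$, a finite action space $\cA$, transitions $P_h$, and rewards in $[0,1]$ with means $r_h$. Let $\cX_h=\cS_h\times\cA$ and $P_hV(x)=\E_{s'\sim P_h(\cdot|x)}V(s')$. The task is a \emph{linear MDP} \cite{jin} with representation $\phi_h:\cX_h\to\R^d$ if
\[
r_h(x)=\ip{\phi_h(x)}{\theta_h},\qquad P_h(s'|x)=\ip{\phi_h(x)}{\psi_h(s')}
\]
for some $\theta_h$ and $\psi_h$. Then $r_h$ and $P_hV$ belong to $\spn\phi_h$ for every $V$. We write $V_h^\pi$ and $V_h^\star$ for the value of a policy $\pi$ and for the optimal value.

\textbf{Remark 1.} The model of \cite{lu} is stationary. Our upper bounds contain that case. Our lower bounds transfer to it by writing the level into the state, which multiplies $d$ and $D$ by at most $H+1$.

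\subsection{Multitask Learning Procedure}
Source tasks $1,\dots,T$ and a target task $T+1$ are drawn independently from an unknown distribution $\eta$. Each task has its own agent. A source agent makes at most $N$ queries in total, and the target agent makes at most $n$.

\textbf{Rounds.} An \emph{$R$-round learner} runs in phases $1,\dots,R+1$. During a phase, each agent queries its own task adaptively. It may use shared randomness, its own answers so far, and all data of all agents from earlier phases. Thus data is pooled $R$ times. After the last phase, the target agent outputs a policy $\hat\pi$ from the information available to it. As in \cite{lu}, the policy must be good from every initial state:
\[
\Err=\E\max_{s\in\cS_1}\big(V_1^\star(s)-V_1^{\hat\pi}(s)\big).
\]
The expectation is over tasks, samples and the learner's randomness. Learning from scratch has $R=0$, and the algorithm of \cite{lu} has $R=1$.

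Our lower bounds allow every task, including the target, to be queried in every phase. They therefore also apply to the goal of solving the tasks used for training. Our algorithms use each source in one phase and the target only in the last.

\begin{algorithm}[ht]
\caption{Learning the representation from source tasks}
\begin{algorithmic}[1]
\FOR{$h=H,\dots,1$}
\FOR{each of $T_0$ fresh source tasks $t$}
\STATE Run Algorithm 2 on task $t$ for levels $H,\dots,h+1$, obtaining $\hat V_{h+1}$
\STATE Draw $x_t,x_t'\sim q_h$ independently and query each once
\STATE Let $y_t,y_t'$ be the two resulting values of $r+\hat V_{h+1}(s')$
\ENDFOR
\STATE $\hat\Sigma_h\gets\arg\min_{\Sigma\in\cK_h}\sum_t\big(\Sigma(x_t,x_t')-y_ty_t'/H^2\big)^2$
\STATE $\hat U_h\gets\spn\{\hat\Sigma_h(\cdot,x):x\in\cX_h\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Value iteration on one task with the learned representation}
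\begin{algorithmic}[1]
\STATE $\hat V_{H+1}\gets0$
\FOR{$h=H,\dots,1$}
\STATE Draw $x_1,\dots,x_m\sim\rho_h$ independently and query them, obtaining $(r_i,s_i')$
\STATE $\hat Q_h\gets\arg\min_{g\in\cG_h}\sum_i\big(g(x_i)-r_i-\hat V_{h+1}(s_i')\big)^2$
\STATE Let $\hat\pi_h$ be greedy for $\hat Q_h$, and let $\hat V_h(s)$ be $\max_a\hat Q_h(s,a)$ clipped to $[0,H-h+1]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithms use the following objects. The set $\cG_h$ is a smallest $\gamma$-net of $\{g\in\hat U_h:\|g\|_\infty\le2H\}$. Given the representation class $\Phi_h$, the set $\cK_h$ is a smallest $(1/T_0)$-net of the kernels
\begin{equation}\label{eq:kernels}
\Sigma(x,x')=\sum_{i=1}^df_i(x)f_i(x'),\qquad f_1,\dots,f_d\in\spn\phi\ \text{ for some }\phi\in\Phi_h,\qquad\|\Sigma\|_\infty\le1 .
\end{equation}
By default $\rho_h$ is a design for $\hat U_h$. The distribution $q_h$ is specified in Sections 5 and 6. We count samples and rounds, and make no claim about running time.

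\section{Assumptions}
\textbf{Generative model assumption.} A query names a level $h$ and any $x\in\cX_h$. It returns a fresh sample of the reward and the next state.

\textbf{Assumption 4.1} (Shared representation) \textit{There are known classes $\Phi_h$ and unknown $\phi_h\in\Phi_h$ such that every task in the support of $\eta$ is a linear MDP with representation $(\phi_h)_{h\in[H]}$.}

The parameters $\theta_h$ and $\psi_h$ may vary arbitrarily across tasks. Nothing further is assumed in the linear case.

\section{Linear Representation Function Analysis}
Here $\Phi_h=\{B^\top\xi_h:B\in\R^{D\times d}\}$, where $\xi_h:\cX_h\to\R^D$ is known and $d\le D$. We let $q_h$ be a design for $\spn\xi_h$. An \emph{instance} consists of the spaces, the maps $\xi_h$, the representation and $\eta$.

\medskip\noindent
\textbf{Theorem 1} (Fewer than $H$ rounds fail) \textit{Let $0\le R<H$, $\ell=R+1$, $N,T\ge1$ and $L=\log(2\ell NT)$. Suppose that}
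\[
d\ge C\ell^2L\qquad\text{and}\qquad D\ge C\ell^3L\,(N+\ell L).
\]
\textit{Then every $R$-round learner with $n\le N$ has $\Err\ge1/2$ on some instance with a single initial state and $(2\ell NT)^{O(1)}$ actions.}

\medskip
So a successful learner with $R<H$ has either $2HNT\ge e^{cd/H^2}$ or $N\ge cD/(H^4L^2)$. The hard instances have diverse tasks (Remark B.1).

\medskip\noindent
\textbf{Theorem 2} (One round fails with two actions) \textit{Let $N,T\ge1$ and $L=\log(2NT)$. If $d\ge CL$, $H\ge CL^{3/2}$ and $D\ge CN^3L$, then every one-round learner with $n\le N$ has $\Err\ge1/2$ on some instance with two actions.}

\medskip\noindent
\textbf{Theorem 3} (Upper bounds) \textit{For every $\epsilon\in(0,1]$ and each row below, some learner with the stated resources has $\Err\le\epsilon$ on every instance.}
\begin{center}
\begin{tabular}{ccccc}
\toprule
 & rounds $R$ & per source $N$ & target $n$ & source tasks $T$\\
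\midrule
(a) & $H$ & $\tilde O(d^2H^5/\epsilon^2)$ & $\tilde O(d^2H^5/\epsilon^2)$ & $\tilde O(D^3d^7H^9/\epsilon^4)$\\
(b) & $2$ & $\tilde O(|\cA|d^2H^5/\epsilon^2)$ & $\tilde O(|\cA|d^2H^5/\epsilon^2)$ & $\poly(D,|\cA|,H,1/\epsilon)$\\
(c) & $1$ & $\tilde O(DdH^5/\epsilon^2)$ & $\tilde O(DdH^5/\epsilon^2)$ & $\poly(D,H,1/\epsilon)$\\
(d) & $1$ & $2$ & $\tilde O(d^2H^5/\epsilon^2)$ & $\tilde O(D^3)\,(2dH/\epsilon)^{O(d)}$\\
\bottomrule
\end{tabular}
\end{center}
\textit{In rows (a), (b) and (d), $N$ and $n$ do not depend on $D$, even logarithmically.}

\medskip
Each row relaxes one restriction of Theorem 1. Row (a) allows $H$ rounds, row (b) has few actions, row (c) allows a per-task cost linear in $D$, and row (d) allows exponentially many tasks.

Call a family of learners \emph{efficient} if it attains $\Err\le\epsilon$ with $T\le\poly(D,H,1/\epsilon)$ and $N,n\le\poly(d,H,1/\epsilon,\log D)$.

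\medskip\noindent
\textbf{Corollary 1} (Round complexity) \textit{For each fixed $H\ge1$, the least number of rounds of an efficient learner on instances of horizon $H$ is exactly $H$. On instances with a fixed number $|\cA|\ge2$ of actions and arbitrary horizon, it is exactly $2$.}

\medskip
When $H=1$, the problem is regression and the learner of row (a) has $N=2$. For longer horizons, $N$ must grow with $d$ however many rounds are allowed, unless $T$ is exponential.

\medskip\noindent
\textbf{Proposition 1} \textit{If $H\ge2$, $d\ge C(N+\log(2nT))$ and $D\ge Cd(n+d)$, then every learner, with any number of rounds, has $\Err\ge1/2$ on some instance.}

\medskip
\textbf{The role of $\kappa$.} Suppose that $\|g\|_\infty^2\le\kappa\|g\|_{\rho_h}^2$ on $\hat U_h$. For features of norm at most one, the LAFA criterion of \cite{lu} is such a constant. Algorithm 2 uses $\tilde O(\kappa dH^4/\epsilon^2)$ samples per level. A distribution chosen without knowing the representation guarantees $\kappa=D$, while a design for $\hat U_h$ gives $\kappa=d$. Each round of Algorithm 1 makes this improvement at one more level. Theorem 1 says that no algorithm can advance faster.

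\section{General Representation Function Analysis}
Now let each $\Phi_h$ be an arbitrary finite class. A guarantee for all states and actions needs a way to pass from average error to pointwise error. We use one condition, of the same kind as those in \cite{lu,cheng}.

\medskip\noindent
\textbf{Assumption 6.1} (Extrapolation) \textit{There are known distributions $q_h$ and a number $\Gamma\ge1$ such that $\|f\|_\infty^2\le\Gamma\|f\|_{q_h}^2$ for all $\phi,\phi'\in\Phi_h$ and all $f\in\spn\phi+\spn\phi'$.}

\medskip
The linear class satisfies this inequality with $\Gamma=D$.

\medskip\noindent
\textbf{Theorem 4} (General representations) \textit{Let $\cC=d^2+\max_h\log|\Phi_h|$. Under Assumptions 4.1 and 6.1, an $H$-round learner attains $\Err\le\epsilon$ with}
\[
N,n=\tilde O(d^2H^5/\epsilon^2),\qquad T=\tilde O(\Gamma^2\cC d^6H^9/\epsilon^4).
\]
\textit{One round suffices with $N,n=\tilde O(\Gamma dH^5/\epsilon^2)$ and $T=\poly(\Gamma,\cC,H,1/\epsilon)$. One round also suffices with $N=2$, $n=\tilde O(d^2H^5/\epsilon^2)$ and $T=\tilde O(\Gamma^2\cC)(2dH/\epsilon)^{O(d)}$.}

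\medskip
With $H$ rounds, both the size of the class and the extrapolation constant affect only the number of tasks.

\section{Conclusion}
Polynomially many tasks can remove the ambient dimension from the cost of every task in a linear MDP, but only if representation learning and data collection alternate. They must alternate $H$ times in general, and twice when actions are few. We have not optimized the polynomial factors, and the exponents in Theorem 1 and Theorem 3(d) differ by a factor $H^2$ and a logarithm. Theorem 2 uses the requirement that the policy be good from every initial state. We leave open whether one round suffices with few actions and a single initial state.

\appendix
\section*{Appendix}
\section{Proof Sketch}
\subsection{Why Each Round Reveals Only One Level}
In the hard instance, level $h$ has a secret $b_h$ shared by all tasks and a key $z_h$ private to each task. A query that does not name $b_h$ carries only a weak signal, too weak for one agent to find its key.

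At the last level the signal appears in the reward, so pooling reveals the secret. At an earlier level $h$ it appears in one coordinate of a very long random next state, namely coordinate $z_{h+1}$. While that key is uncertain, the signal is masked so well that pooling cannot detect it. An agent can find $z_{h+1}$ only after $b_{h+1}$ is known. The secrets are therefore learned one round at a time.

The main difficulty is that the keys are not perfectly hidden. Weak queries leak some information about them, and the agent chooses these queries after seeing the states in which the signal is planted. Lemma B.1 handles this interaction.

\subsection{Why Two Extra Queries per Task Suffice}
For the upper bounds we need not recover the true representation. A source task runs the same value iteration as the target, so its Bellman backup has the same distribution as the target's. Two more queries give an unbiased observation of the second-moment kernel of this random function. Lemma B.3 shows that the column space of the estimated kernel approximates a fresh backup uniformly, with no eigenvalue condition.

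\section{Linear Representation Class Analysis}
\subsection{Basic Lemmas}
Let $\lambda\in(0,1/2]$, $\tau\in(0,1]$ and $I=[-\tau,\tau]\cap[-\lambda,1-\lambda]$. Let $\cF\subset I^K$ be finite and nonempty, and let the key $z$ be uniform on $[K]$. A procedure, with randomness independent of $z$, makes at most $N$ adaptive queries of two kinds.
\begin{itemize}
\item A \emph{menu query} chooses $\beta\in I$. It receives $S\in\{0,1\}^K$ with independent coordinates and $\E S_j=\lambda+\beta\mathbf 1\{j=z\}$.
\item A \emph{bit query} chooses $f\in\cF$. It receives one bit with mean $\lambda+f_z$.
\end{itemize}

\noindent
\textbf{Lemma B.1} (Masking) \textit{Let $\mathbb P$ be the law of the procedure's randomness and answers. Let $\mathbb Q$ be their law when menu queries are answered as if $\beta=0$, with bit queries unchanged. Then}
\[
\TV(\mathbb P,\mathbb Q)\le 3\lambda^{-1}N\sqrt{\log(3|\cF|)}\;e^{N\tau^2/\lambda}\,K^{-1/10}.
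\]
\textit{Proof.} Condition on the procedure's randomness. Let $\E_0$ refer to the law under which all received bits are independent with mean $\lambda$. For a bit $y$ put $\bar y=(y-\lambda)/(\lambda(1-\lambda))$. The likelihood ratio of mean $\lambda+\beta$ to mean $\lambda$ is $1+\beta\bar y$. Moreover $\E_0\bar y=0$, $\E_0\bar y^2\le2/\lambda$ and $|\bar y|\le1/\lambda$. Define
\[
X_j=\prod_{\text{menu queries}}(1+\beta\bar S_j),\qquad Y_j=\prod_{\text{bit queries}}(1+f_j\bar y).
\]
Then
\[
2\TV(\mathbb P,\mathbb Q)=\E_0\Big|\frac1K\sum_{j}(X_j-1)Y_j\Big|.
\]

\emph{Truncation.} Let $\Lambda=K^{1/5}$. Let $\tilde X_j$ be the product $X_j$ stopped when it first exceeds $\Lambda$, and let $\tilde Y_j=\min(Y_j,\Lambda)$. Let $E_j$ be the event that some partial product of $X_j$ or $Y_j$ exceeds $\Lambda$. The partial products are nonnegative martingales of mean one, so $E_j$ has probability at most $2/\Lambda$. We have
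\[
\big|(X_j-1)Y_j-(\tilde X_j-1)\tilde Y_j\big|\le(X_jY_j+\tilde X_jY_j+2Y_j)\mathbf 1_{E_j}.
\]
Each of $X_jY_j$, $\tilde X_jY_j$ and $Y_j$ is a product of at most $N$ factors with conditional second moment at most $1+2\tau^2/\lambda$. By Cauchy--Schwarz, the right side has expectation at most $4\sqrt2\,e^{N\tau^2/\lambda}K^{-1/10}$.

\emph{A uniform bound over the bit queries.} Each query multiplies the vector $(Y_j)_j$ coordinatewise by one of at most $2|\cF|+1$ vectors. Hence $(\tilde Y_j)_j$ lies in a deterministic set $\mathcal Y\subset[0,\Lambda]^K$ with $|\mathcal Y|\le(3|\cF|)^N$.

Fix $w\in\mathcal Y$ and reveal each menu one coordinate at a time. Then $Z_w=K^{-1}\sum_jw_j(\tilde X_j-1)$ is the final value of a mean-zero martingale with at most $NK$ increments, each bounded by $\Lambda^2/(\lambda K)$. By the Azuma--Hoeffding lemma, $Z_w$ is sub-Gaussian with variance proxy $N\Lambda^4/(\lambda^2K)$. Therefore
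\[
\E_0\max_{w\in\mathcal Y}|Z_w|\le\sqrt{\frac{2N\Lambda^4\log(2|\mathcal Y|)}{\lambda^2K}}\le2\lambda^{-1}N\sqrt{\log(3|\cF|)}\,K^{-1/10}.
\]
Adding the truncation error proves the lemma.\qed

\medskip
The next lemma is used only for Theorem 2. Put $p=\lceil\log_2N\rceil+10$, $M_0=2^{11}N^2$ and $M=2^{22}N^3$. A \emph{lock} has actions $\pm1$, depths $0,\dots,p$, and a uniformly random combination $(a_0^*,\dots,a_{p-1}^*)$. Depth $0$ has one state, the root, which is good. Every other depth has $M$ states, of which an independent uniformly random set of $M_0$ are good.

At depth $l<p$, action $a_l^*$ in a good state leads to a uniformly random good state of depth $l+1$. Every other pair leads to a uniformly random bad state of depth $l+1$. A query at depth $p$ reveals whether the state is good. If it is, the lock is \emph{opened}.

\medskip\noindent
\textbf{Lemma B.2} (Few locks are opened) \textit{Let $k$ be a multiple of $16$. A procedure making at most $N$ queries to $k$ independent locks opens more than $k/16$ of them with probability at most $2^{-k/8}$.}

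\textit{Proof.} First consider one lock. Call a state \emph{seen} if it is the root or has been queried or returned. Condition on the combination, the history, and which seen states are good. The likelihood of the history depends on nothing else, so the unseen states of each depth are exchangeable.

Call it an \emph{accident} if a returned state was already seen, or if a queried state was unseen and is good. The first kind has total probability at most $2N^2/M_0=2^{-10}$. By exchangeability, the second has total probability at most $NM_0/(M-2N)\le2^{-10}$.

Also by exchangeability, a returned state that is unseen is uniform among the unseen states of its depth. Until the first accident or opening, we can therefore couple the run with an ideal run that always returns a uniform unseen state and always answers ``bad'' at depth $p$. The ideal run is independent of the combination. In it, each queried state of depth $p$ descends from the root by at most one action sequence. Without an accident, that state is good only if this sequence is the combination. This has probability at most $N2^{-p}\le2^{-10}$. So one lock is opened with probability at most $2^{-8}$.

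Now consider $k$ locks. They remain independent given the history. Let $W_j$ be the largest conditional probability with which lock $j$ can still be opened, using at most $N$ queries to it in total. Set $W_j=1$ once it is open. A query to lock $j$ does not increase $W_j$ in conditional expectation, and leaves the others unchanged. Thus $\prod_{j\in J}W_j$ is a supermartingale for every fixed $J$, and all locks of $J$ are opened with probability at most $2^{-8|J|}$. Finally, take a union bound over $|J|=k/16$, using
\begin{equation}\label{eq:binom}
\binom{k}{k/16}\le(16e)^{k/16}\le2^{11k/32}.
\end{equation}
This gives the bound $2^{-5k/32}\le 2^{-k/8}$.\qed

\medskip
For the upper bounds we use two facts about the class. The first is the inequality in Assumption 6.1, with $\Gamma=D$. The second is
\begin{equation}\label{eq:entropy}
\log|\cK_h|\le\cC\log(12dT_0),\qquad\text{with }\cC=Dd .
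\end{equation}
To see \eqref{eq:entropy}, note that each $f_i$ in \eqref{eq:kernels} has $\|f_i\|_\infty\le1$. The unit ball of a $k$-dimensional normed space has a $\delta$-net of size $(3/\delta)^k$. Replacing each $f_i$ by a net point changes $\Sigma$ by at most $2d\delta$. Take $k=D$ and $\delta=1/(4dT_0)$, and choose one kernel from each nonempty cell. The same volume bound gives $|\cG_h|\le(6H/\gamma)^d$.

\medskip\noindent
\textbf{Lemma B.3} (Two queries per task) \textit{Let $f\in\spn\phi_h$ be a random function with $\|f\|_\infty\le1$. Let $x,x'\sim q_h$ be independent of each other and of $f$. Let $y,y'\in[-1,1]$ satisfy $\E[yy'\mid f,x,x']=f(x)f(x')$. Fit $\hat\Sigma\in\cK_h$ by least squares to $T_0$ independent copies of $((x,x'),yy')$, and let $\hat U$ be its column space. Then, for an independent copy of $f$,}
\[
\E\dist(f,\hat U)^2\le\alpha^2:=Cd^2\Gamma\sqrt{\frac{\cC\log(12dT_0)}{T_0}} .
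\]
\textit{Proof.} The regression function $\Sigma(x,x')=\E f(x)f(x')$ has the form \eqref{eq:kernels}. Technical Lemma B.7 and \eqref{eq:entropy} give $\E\|\hat\Sigma-\Sigma\|^2_{q_h\otimes q_h}\lesssim\cC\log(12dT_0)/T_0$. Applying the extrapolation inequality to each argument in turn gives
\[
\|\hat\Sigma-\Sigma\|_\infty\le\Gamma\|\hat\Sigma-\Sigma\|_{q_h\otimes q_h}.
\]

Condition on $\hat\Sigma$. We have $\dim\hat U\le d$. Let $\Pi$ be the projection onto $\hat U$ from Technical Lemma B.6. For each $x$, the functional $g\mapsto(g-\Pi g)(x)$ is given by a vector $\nu_x$ with $\|\nu_x\|_1\le1+\sqrt d$. It vanishes on $\hat U$, so $\hat\Sigma\nu_x=0$. Hence
\[
\E_f\,(f-\Pi f)(x)^2=\nu_x^\top\Sigma\nu_x=\nu_x^\top(\Sigma-\hat\Sigma)\nu_x\le4d\|\Sigma-\hat\Sigma\|_\infty .
\]
All the residuals $f-\Pi f$ lie in one space of dimension at most $d$, the image of $\spn\phi_h$ under $\mathrm{Id}-\Pi$. Averaging the last display over a design for this space yields $\E_f\|f-\Pi f\|_\infty^2\le4d^2\|\Sigma-\hat\Sigma\|_\infty$. Take expectations and apply Jensen's inequality.\qed

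\medskip
For a task and a function $g$ on $\cX_h$, let $\|g\|_{(h)}^2$ be the supremum of $\E\, g(s_h,a_h)^2$ over all policies and initial states. For a run of Algorithm 2 on the target, put $f_h=r_h+P_h\hat V_{h+1}$ and $\Delta_h=\dist(f_h,\hat U_h)$.

\medskip\noindent
\textbf{Lemma B.4} (Value iteration) \textit{Let $\rho_h$ and $\zeta_h\ge0$ be determined by the source data and the target MDP. Suppose that, for a constant $\kappa\ge1$,}
\begin{equation}\label{eq:cover}
\|g\|_{(h)}^2\le\kappa\|g\|_{\rho_h}^2+\zeta_h\|g\|_\infty^2\qquad\text{for all }g\in\hat U_h,\ h\in[H].
\end{equation}
\textit{Choose $\gamma=c\epsilon/(H\sqrt\kappa)$ and $m=\lceil dH^2\gamma^{-2}\log(6H/\gamma)\rceil$. If $\E\Delta_h^2\le\gamma^2$ and $\E\zeta_h\le\kappa\gamma^2/H^2$ for all $h$, then $\Err\le\epsilon$.}

\textit{Proof.} Let $e_h=\hat Q_h-f_h$. Since $f_h$ takes values in $[0,H-h+1]$, clipping does not increase this error. For an optimal policy $\pi^\star$ we get
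\begin{align*}
(V_h^\star-\hat V_h)(s)&\le\big(|e_h|+P_h(V^\star_{h+1}-\hat V_{h+1})\big)(s,\pi_h^\star(s)),\\
(\hat V_h-V_h^{\hat\pi})(s)&\le\big(|e_h|+P_h(\hat V_{h+1}-V_{h+1}^{\hat\pi})\big)(s,\hat\pi_h(s)).
\end{align*}
Unrolling both recursions gives $\Err\le2\sum_h\E\|e_h\|_{(h)}$.

Let $\bar g\in\hat U_h$ be closest to $f_h$. Since $\Delta_h\le\|f_h\|_\infty\le H$, we have $\|\bar g\|_\infty\le2H$. So $\cG_h$ contains a function within $\Delta_h+\gamma$ of $f_h$. Condition on the source data, the target MDP and $\hat V_{h+1}$, and apply Technical Lemma B.7:
\[
\E\|e_h\|_{\rho_h}^2\lesssim\E\Delta_h^2+\gamma^2+\frac{H^2d\log(6H/\gamma)}m\lesssim\gamma^2 .
\]
Apply \eqref{eq:cover} to $\hat Q_h-\bar g$, whose supremum norm is at most $4H$. This gives
\[
\E\|e_h\|_{(h)}^2\lesssim\kappa\,\E\big(\|e_h\|^2_{\rho_h}+\Delta_h^2\big)+H^2\E\zeta_h\lesssim\kappa\gamma^2 .
\]
Hence $\Err\lesssim H\sqrt\kappa\,\gamma$, which is at most $\epsilon$ for small $c$.\qed

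\subsection{Proof of Theorem 1}
\textbf{Construction.} For a large integer $C_0$, set
\[
K=(2\ell NT)^{C_0},\qquad\lambda=\frac1{8\ell},\qquad\tau^2=\min\Big\{\lambda^2,\frac{\lambda\log K}{40N}\Big\}.
\]
Technical Lemma B.5 gives unit vectors $u_1,\dots,u_K\in\R^{D_0}$ and $v_1,\dots,v_K\in\R^k$ with
\[
|\ip{u_i}{u_j}|\le\tau,\quad|\ip{v_i}{v_j}|\le\lambda\quad(i\ne j),\qquad k\lesssim\ell^2L,\qquad D_0\lesssim\ell(N+\ell L).
\]

Only levels $1,\dots,\ell$ matter. Later levels have a single state and no reward. At levels $2,\dots,\ell$, a state is a \emph{menu} $S\in\{0,1\}^K$. The initial state is the all-ones menu. An action is a pair $(i,j)\in[K]^2$. The representation is indexed by $b\in[K]^\ell$:
\[
\xi_h(S,i,j)=(1,\;S_j\,u_i\otimes v_j),\qquad\phi_h(S,i,j)=(1,\;S_j\ip{u_i}{u_{b_h}}v_j).
\]
Thus $\phi_h$ is a linear image of $\xi_h$. By hypothesis $1+k\le d$ and $1+kD_0\le D$, and we pad with zeros.

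A task is a uniformly random $z\in[K]^\ell$. At level $h$ it draws a \emph{signal bit} with mean
\[
g_h(S,i,j)=\lambda+(1-\lambda)\,S_j\ip{u_i}{u_{b_h}}\ip{v_j}{v_{z_h}} .
\]
If $h=\ell$, this bit is the reward. If $h<\ell$, the reward is zero and the bit becomes coordinate $z_{h+1}$ of the next menu. The other coordinates of that menu are independent with mean $\lambda$.

Call a step \emph{exact} if $(i,j)=(b_h,z_h)$ and $S_j=1$. An exact step has $g_h=1$, and every other step has $g_h\in[0,2\lambda]$. Rewards and transitions are affine in $g_h$, so each task is a linear MDP with representation $\phi$.

\textbf{Values.} Playing $(b_h,z_h)$ at every level earns $1$. Suppose instead that the first action has $i\neq b_1$. If the reward is $1$, then the last inexact step produced a signal bit equal to $1$. This has probability at most $2\lambda\ell=1/4$. So such an action is suboptimal by at least $3/4$.

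Draw $b$ uniformly. It suffices to show that the first action of $\hat\pi$ has $i=b_1$ with probability at most $1/3$. Then $\Err\ge1/2$ on average over $b$, and hence for some $b$. We count this action as one more query of the target in phase $\ell$. Every agent now makes at most $2N$ queries.

\textbf{Censoring.} Call a level-$h$ query \emph{early} if it has $i=b_h$ and is made in one of the phases $1,\dots,\ell-h+1$. The first action of $\hat\pi$ is early if it has $i=b_1$. So it suffices to bound the probability that any early query occurs.

In the \emph{censored experiment}, early queries are answered with $g_h$ replaced by $\lambda$. The true and censored experiments can be coupled to agree until the first early query. The probability that one occurs is therefore the same in both, and we work in the censored experiment.

Fix an agent $t$ and a level $h$. Let $E$ be the event that $t$ makes an early query at level $h$. To determine $E$, it is enough to run phases $1,\dots,\ell-h$ for all agents and phase $\ell-h+1$ for agent $t$ alone. To \emph{switch off} a task means to answer all its level-$h$ queries with $g_h$ replaced by $\lambda$.

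\textbf{Switching off the other tasks.} If $h=\ell$, the other agents make no queries in this shortened run. Let $h<\ell$, and switch off the tasks $t'\ne t$ one at a time. For task $t'$, condition on $b$ and on all keys of all tasks except its key $z=z^{(t')}_{h+1}$. Only two kinds of answers depend on $z$.
\begin{itemize}
\item A level-$h$ query of $t'$ is a menu query. Its bias $\beta$ is determined by the query and the conditioned variables. We have $|\beta|\le\tau$, because queries with $i=b_h$ are censored.
\item The answer to a level-$(h+1)$ query of $t'$ can be generated from its signal bit, which is a bit query. Agent $t'$ acts only in phases up to $\ell-h=\ell-(h+1)+1$, so its queries with $i=b_{h+1}$ are censored too. The vector $f$ is therefore either zero or
\[
f_{z'}=(1-\lambda)\ip{u_i}{u_{b_{h+1}}}\ip{v_j}{v_{z'}}\qquad(z'\in[K])
\]
for some $i\ne b_{h+1}$ and some $j$. There are at most $K^2$ such vectors, all in $[-\tau,\tau]^K$.
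\end{itemize}
A procedure as in Lemma B.1 can thus simulate the entire shortened run with at most $2N$ queries. Since $e^{2N\tau^2/\lambda}\le K^{1/20}$, switching off $t'$ changes the probability of $E$ by at most
\[
\delta=48\,\ell N\sqrt{\log(3K^2)}\,K^{-1/20}.
\]

\textbf{Switching off task $t$.} Once task $t$ is switched off as well, no answer depends on $b_h$. In that experiment $E$ has probability at most $2N/K$. Switching $t$ back on changes the means of at most $2N$ bits, each by at most $\tau$. Given $b$ and all keys, the likelihood ratio has second moment at most $(1+2\tau^2/\lambda)^{2N}\le K^{1/10}$. By Cauchy--Schwarz and the previous step, in the censored experiment
\[
\Pr(E)\le T\delta+K^{1/20}\sqrt{2N/K}.
\]
Sum over the $(T+1)\ell$ pairs $(t,h)$. The total is at most $1/3$ when $C_0$ is large.\qed

\medskip
\textbf{Remark B.1} (The hard tasks are diverse). For large $C_0$ we have $K\ge Ck^3$. Hoeffding's inequality, applied to each entry, then lets us also require that the second moment of $(1,\sqrt k\,v_{z_h})$ has eigenvalues in $[1/2,3/2]$. The optimal weight vector at level $h\le\ell$ is $(w_0,w_1v_{z_h})$, where $w_0=\Theta(\lambda(\ell-h+1))$ and $w_1=\Theta(1)$ do not depend on $z_h$. After rescaling the constant feature, its second moment has condition number $O(1)$. This is the levelwise form of the diversity condition in \cite{du,lu}, on the $k+1$ coordinates in use.

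\subsection{Proof of Theorem 2}
\textbf{Construction.} Let $k=16\lceil C_0L\rceil$, $K=2^k$ and $\tau^2=10^{-4}/N$. Take unit vectors $u_1,\dots,u_K$ in dimension $O(Nk)$ with $|\ip{u_i}{u_j}|\le\tau$ for $i\ne j$. The actions are $\pm1$. The representation consists of a uniform $b\in[K]$ and $k$ independent locks. A task consists of a uniform sign $\sigma$ and an independent uniform subset $z\subseteq[k]$. Let $\chi_z(s)=\prod_{j\in z}s_j$ for $z\neq\emptyset$, and let $\chi_\emptyset=0$.
\begin{itemize}
\item The initial states are $i\in[K]$. Action $a$ leads to $s\in\{\pm1\}^k$ with probability
\[
2^{-k}\big(1+\sigma a\ip{u_i}{u_b}\chi_z(s)\big).
\]
\item At level $2$, a uniform $j\in[k]$ is drawn. Action $a$ leads to the root of lock $j$ if $s_j=a$, and otherwise to an absorbing sink.
\item The locks occupy levels $3,\dots,p+3$. From depth $p$ of lock $j$, the process moves to an absorbing goal if the state is good and $j\in z$. Otherwise it moves to the sink.
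\item The goal pays $1$ per step, for a total of $H'=H-p-3$. There are no other rewards.
\end{itemize}
At level $1$ take $\xi=(1,au_i)$ and $\phi=(1,a\ip{u_i}{u_b})$. At level $2$ take $\xi=\phi=(1,(\mathbf 1\{s_j=a\})_j)$. At later levels $\xi$ is the one-hot encoding of the state-action pair. The pairs of each lock at a given depth fall into two classes, within which transitions agree in every task. Let $\phi$ indicate the class, the sink or the goal. This uses $d=O(k)$ and $D=O(kN^3)$. The hypothesis on $H$ gives $H'\ge12k^{3/2}$.

\textbf{Values.} The root of lock $j$ has optimal value $H'\mathbf 1\{j\in z\}$. Hence
\[
V_2^\star(s)=\frac{H'}{2k}\Big(|z|+\Big|\sum_{j\in z}s_j\Big|\Big).
\]
At initial state $b$, action $a$ has optimal value $\E V_2^\star+\sigma a\vartheta_z$, where $\vartheta_z=\E[\chi_zV_2^\star]$ and the expectations are over uniform $s$.

Suppose $|z|=2l\ge2$. The sum $\sum_w(-1)^w\binom{2l}w|2l-2w|$ is a finite difference of order $2l$. The second difference of $w\mapsto|2l-2w|$ equals $4$ at $w=l-1$ and vanishes elsewhere. So the sum has absolute value $4\binom{2l-2}{l-1}$, and
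\[
|\vartheta_z|=\frac{H'}{2k}\,4^{-(l-1)}\binom{2l-2}{l-1}\ge\frac{H'}{4k^{3/2}}\ge3 .
\]
Let $F$ be the event that the target's $|z|$ is even and positive and $\hat\pi$ takes the worse action at state $b$. That action loses at least $6$. It suffices to show that $\Pr(F)\ge1/12$.

\textbf{Censoring.} Source queries in phase $2$ never reach the target, so we ignore them. A \emph{hit} is a query at initial state $b$. In the censored experiment, hits are answered with a uniform $s$. It agrees with the true experiment on runs without a hit. To \emph{switch off} a task means to answer all its level-$1$ queries with a uniform $s$.

\textbf{Switching off the sources.} Fix the shared randomness. For one source, let $\mathbb P$ be the joint law of the representation and its transcript in the censored experiment. Let $\mathbb Q$ be this law when it is switched off. Let $O$ be the set of locks that it opens. Under either law, Lemma B.2 gives $\Pr(|O|>k/16)\le2^{-k/8}$.

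For $J\subset[k]$, define $\mathbb P^J$ and $\mathbb Q^J$ by letting locks outside $J$ never lead to the goal. On the event $O\subseteq J$, they coincide with $\mathbb P$ and $\mathbb Q$. Therefore
\[
\|\mathbb P-\mathbb Q\|_1\le2\cdot2^{-k/8}+\sum_{|J|=k/16}\|\mathbb P^J-\mathbb Q^J\|_1 .
\]

Fix $J$, and condition on the representation, $\sigma$ and $z\cap J$. The likelihood ratio of $\mathbb P^J$ to $\mathbb Q^J$ is the average, over the $2^{15k/16}$ remaining values of $z$, of
\[
X_z=\prod_{\text{level-1 queries}}\big(1+\beta\chi_z(s)\big).
\]
Here each $\beta$ is determined by the past and satisfies $|\beta|\le\tau$. The functions $\chi_z$ have mean zero and are orthogonal. So under $\mathbb Q^J$ we have $\E X_z=1$, $\E X_zX_{z'}=1$ for $z\neq z'$, and $\E X_z^2\le e^{N\tau^2}\le2$. The average has variance at most $2^{-15k/16}$, which gives $\|\mathbb P^J-\mathbb Q^J\|_1\le2^{-15k/32}$. By \eqref{eq:binom}, $\TV(\mathbb P,\mathbb Q)\le2\cdot2^{-k/8}$.

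Given the representation, the source transcripts are independent of each other and of the target task. Switching off all sources thus costs at most $2T\,2^{-k/8}$ in total variation.

\textbf{Switching off the target.} Given all hidden parameters, the corresponding likelihood ratio has variance at most $e^{N\tau^2}-1$. This costs at most $1/100$ in total variation.

With every task switched off, $b$ and the target's sign $\sigma$ are independent of each other, of its set $z$, and of all transcripts and outputs. In that experiment $\Pr(F)=\frac12(\frac12-2^{-k})\ge1/6$, and a hit has probability at most $(T+1)N/K$. Transferring the event ``$F$ and no hit'' back to the true experiment gives
\[
\Pr(F)\ge\frac16-\frac{(T+1)N}K-2T\,2^{-k/8}-\frac1{100}\ge\frac1{12}
\]
for large $C_0$. So $\Err\ge1/2$ on average over the representation, and hence for one of its values.\qed

\subsection{Proof of Theorem 3}
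In each part, $\gamma$ and $m$ are chosen as in Lemma B.4, so $m=\tilde O(\kappa dH^4/\epsilon^2)$.

\textbf{Part (a).} Let $\rho_h$ be a design for $\hat U_h$. Then \eqref{eq:cover} holds with $\kappa=d$ and $\zeta_h=0$. The batch for level $h$ needs only $\hat U_{h+1},\dots,\hat U_H$, so it runs in phase $H-h+1$. The target runs Algorithm 2 in phase $H+1$. This gives $n=Hm$ and $N\le(H-1)m+2$.

Condition on the batches for levels above $h$. The tasks of batch $h$ and the target are independent draws from $\eta$, and they run the same procedure on levels $H,\dots,h+1$. Their backups $f_h=r_h+P_h\hat V_{h+1}$ are therefore independent and identically distributed elements of $\spn\phi_h$. Lemma B.3, applied to $f_h/H$, gives $\E\Delta_h^2\le H^2\alpha^2$. This is at most $\gamma^2$ for some
\begin{equation}\label{eq:T0}
T_0=\tilde O\big(\Gamma^2\cC d^4\kappa^2H^8/\epsilon^4\big).
\end{equation}
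Lemma B.4 gives $\Err\le\epsilon$. Substitute $\Gamma=D$, $\cC=Dd$, $\kappa=d$ and $T=HT_0$.

\textbf{Part (b).} The first round learns how to generate well-covered states at all levels at once.

Fix $h\ge2$. Let $(e_i)$ be an orthonormal basis of $\spn\xi_h$ under $q_h$, so that $\|e_i\|_\infty\le\sqrt D$. Define the known functions
\[
G_{ij}(s)=\frac1{D|\cA|}\sum_{a}e_i(s,a)e_j(s,a)\in[-1,1].
\]
In phase $1$, use $T_1$ fresh tasks to apply Lemma B.3 at level $h-1$ to $f=P_{h-1}G_{ij}$. The pair $(i,j)$ is drawn uniformly for each task, and the labels are $G_{ij}(s')$. Let $\tilde U$ be the resulting space, let $\tilde\rho$ be a design for it, and let $\alpha_1$ be the accuracy in Lemma B.3 with $T_1$ tasks. For a fresh task put
\[
\omega=D\Big(\sum_{i,j}\dist(P_{h-1}G_{ij},\tilde U)^2\Big)^{1/2},\qquad\text{so that}\qquad\E\,\omega\le D^2\alpha_1 .
\]

Define $\rho_h$ on any task as follows: draw $x\sim\tilde\rho$, query it to obtain $s$, and pair $s$ with a uniform action. We verify \eqref{eq:cover}. Let $g=\sum_iw_ie_i$ satisfy $\|g\|_\infty\le1$. Then $\|w\|_2\le1$. The nonnegative function
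\[
F(x)=\E_{s\sim P_{h-1}(\cdot|x)}\frac1{|\cA|}\sum_ag(s,a)^2=D\sum_{i,j}w_iw_jP_{h-1}G_{ij}(x)
\]
has $\dist(F,\tilde U)\le\omega$ by Cauchy--Schwarz, and $\E_{\tilde\rho}F=\|g\|_{\rho_h}^2$. Apply Technical Lemma B.6 to the element of $\tilde U$ closest to $F$. This gives $\|F\|_\infty\le d\,\E_{\tilde\rho}F+2d\omega$. Conditioning on the state and action at level $h-1$ shows that $\|g\|_{(h)}^2\le|\cA|\,\|F\|_\infty$. So \eqref{eq:cover} holds with
\[
\kappa=|\cA|d,\qquad\zeta_h=2|\cA|d\,\omega .
\]
Some $T_1=\poly(D,|\cA|,H,1/\epsilon)$ makes $\E\zeta_h\le\kappa\gamma^2/H^2$. At level $1$, let $\rho_1$ be a design for $\hat U_1$.

The sources in Algorithm 1 never use $\rho_1$. Their queries depend only on phase $1$ and on their own answers. Hence all $H$ batches can be sampled in phase $2$, with the regressions computed after pooling. Conditionally on phase $1$, the argument of part (a) applies unchanged. We obtain $N,n\le2Hm$ and $T\le H(T_0+T_1)$.

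\textbf{Part (c).} Take $\rho_h=q_h$. Then \eqref{eq:cover} holds with $\kappa=\Gamma$ and $\zeta_h=0$. No query depends on any answer, so all sources are sampled in phase $1$. The argument of part (a) and \eqref{eq:T0} give the claim.

\textbf{Part (d).} In phase $1$, each task of batch $h$ makes only the two queries $x,x'\sim q_h$. After pooling, process the levels backward. For $g\in\cG_{h+1}$, let $V_g$ be $\max_ag(\cdot,a)$ clipped to $[0,H-h]$. For each task draw $g$ uniformly from $\cG_{h+1}$, and use $V_g$ in place of $\hat V_{h+1}$ in its labels. At level $H$ use the zero function.

The target runs Algorithm 2 with designs for the spaces $\hat U_h$, so $\kappa=d$. Its $\hat V_{h+1}$ is one of the functions $V_g$. By Lemma B.3,
\[
\E\Delta_h^2\le\E\sum_{g\in\cG_{h+1}}\dist(r_h+P_hV_g,\hat U_h)^2\le(6H/\gamma)^dH^2\alpha^2 .
\]
This is at most $\gamma^2$ for some $T_0=\tilde O(\Gamma^2\cC)(2dH/\epsilon)^{O(d)}$. Lemma B.4 completes the proof.\qed

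\subsection{Proofs of Corollary 1 and Proposition 1}
\textit{Proof of Corollary 1.} The upper bounds are rows (a) and (b) of Theorem 3. For the lower bounds take $\epsilon=1/4$ and $d=\lceil\log^2D\rceil$, and let $D\to\infty$. For the second claim also take $H=d$, and duplicate an action if $|\cA|>2$. An efficient learner then has $\max(N,n)=\poly(\log D)$ and $L=O(\log D)$. The hypotheses of Theorem 1 (for fixed $H$ and $R<H$) or Theorem 2 (for $R\le1$) hold for large $D$, with per-task budget $\max(N,n)$. This contradicts $\Err\le1/4$.\qed

\medskip
\textit{Proof of Proposition 1.} Use the construction of Theorem 1 with $\ell=2$, $\lambda=1/16$,
\[
K=\big\lceil e^{C_0(N+\log(2nT))}\big\rceil,\qquad\tau^2=\min\Big\{\lambda^2,\frac{\lambda\log K}{40n}\Big\}.
\]
It needs $d=O(\log K)$ and $D=O(\log K\cdot(n+\log K))$. Censor only the target's level-$1$ queries with $i=b_1$, and run all phases. Switch off level $1$ in each source by Lemma B.1, now with $1$ in place of $\tau$ and $|\cF|\le K^2+1$. Then switch off the target by Cauchy--Schwarz as before. The target names $b_1$ at level $1$ with probability at most
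\[
48\,TN\sqrt{\log(6K^2)}\,e^{16N}K^{-1/10}+K^{1/20}\sqrt{2n/K}.
\]
This is at most $1/3$ for large $C_0$, so $\Err\ge1/2$ for some $b$.\qed

\subsection{Technical Lemmas}
The following facts are standard. We include their proofs for completeness.

\medskip\noindent
\textbf{Technical Lemma B.5} \textit{If $K\ge2$ and $k\ge6\tau^{-2}\log K$, there are $K$ unit vectors in $\R^k$ whose pairwise inner products are at most $\tau$ in absolute value.}

\textit{Proof.} Draw the vectors uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality and a union bound, the construction fails with probability at most $K^2e^{-k\tau^2/2}\le1/K$.\qed

\medskip\noindent
\textbf{Technical Lemma B.6} \textit{Let $\rho$ be a design for a space $U$ of dimension at most $d$. Then $\|f\|_\infty\le d\,\E_\rho|f|$ for all $f\in U$. Moreover, there is a linear projection $\Pi$ onto $U$ with $\|\Pi g\|_\infty\le\sqrt d\,\|g\|_\infty$ for all $g$.}

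\textit{Proof.} The first claim follows from $\|f\|_\infty^2\le d\,\E_\rho f^2\le d\,\|f\|_\infty\E_\rho|f|$. For the second, note that $\|\cdot\|_\rho$ is a norm on $U$, and let $\Pi$ be the least-squares projection under $\rho$. Then $\|\Pi g\|_\infty\le\sqrt d\,\|\Pi g\|_\rho\le\sqrt d\,\|g\|_\rho$.\qed

\medskip\noindent
\textbf{Technical Lemma B.7} \textit{Let $x\sim\rho$, $|y|\le B$ and $f(x)=\E[y\mid x]$. Let $\hat g$ be the least-squares fit to $m$ independent samples over a finite class $\cG$ of functions bounded by $B$. Then}
\[
\E\|\hat g-f\|_\rho^2\le2\min_{g\in\cG}\|g-f\|_\rho^2+\frac{64B^2\log|\cG|}m .
\]
\textit{Proof.} Let $Z_g=(g(x)-y)^2-(f(x)-y)^2$, and let $\bar Z_g$ be its sample mean. Then $\E Z_g=\|g-f\|_\rho^2$, $|Z_g|\le4B^2$ and $\E Z_g^2\le16B^2\E Z_g$. For $\theta=1/(32B^2)$,
\[
\E e^{-\theta Z_g}\le1-\theta\E Z_g+\theta^2\E Z_g^2\le e^{-\theta\E Z_g/2}.
\]
Summing over $g$ and applying Jensen's inequality gives $\E\max_g(\frac12\|g-f\|_\rho^2-\bar Z_g)\le\log|\cG|/(m\theta)$. Evaluate at $\hat g$, and use $\E\bar Z_{\hat g}\le\min_g\E Z_g$.\qed

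\section{General Representation Class Analysis}
\subsection{Proof of Theorem 4}
Lemmas B.3 and B.4 and parts (a), (c) and (d) of Theorem 3 use the linear class only through the extrapolation inequality and the bound \eqref{eq:entropy}. The former is now Assumption 6.1.

For the latter, fix $\phi\in\Phi_h$. The $d$ functions in \eqref{eq:kernels} lie in the unit ball of a space of dimension at most $d$. The covering argument for \eqref{eq:entropy} therefore gives a $(1/T_0)$-net of these kernels of size $(12dT_0)^{d^2}$. Taking the union over $\phi$ gives
\[
\log|\cK_h|\le\log|\Phi_h|+d^2\log(12dT_0)\le\cC\log(12dT_0).
\]
The first two claims now follow from \eqref{eq:T0} with $\kappa=d$ and $\kappa=\Gamma$ respectively. The third follows from the last step of part (d).\qed

\end{document}
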